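# Which Barron Boundary Values Have a Barron Harmonic Extension to the Half-Space?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every power $\alpha>0$ and every dimension, when a harmonic function on the half-space with boundary values in the $\mathrm{ReLU}^\alpha$ Barron space is a Barron function on bounded sets. If $\alpha$ is not an integer, this always happens, and one solution is Barron on the whole half-space. The norm bound is independent of the dimension and, for $\alpha>1$, optimal within a factor of four. This answers a question of Vaishampayan and Wojtowytsch. If $\alpha=k$ is an integer, it happens exactly when the normal derivative on the boundary is a Barron function of order $k-1$. For compactly supported data on the line, this is a Hardy space condition. We also show that the worst-case Barron norm needed for uniform accuracy $\varepsilon$ is $\big(\frac{2^k}{\pi k}+o(1)\big)\log\frac1\varepsilon$, and that finite networks nevertheless attain the Monte Carlo rate with no logarithmic loss.

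**Keywords:** Laplace's equation, Barron spaces, Shallow neural networks, Schauder estimates, Hardy spaces, Physics Informed Neural Networks

## 1. Introduction

A neural PDE solver uses one network both to fit the boundary values and to satisfy the equation. Laplace's equation on a half-space is the basic test of whether these demands are compatible. For shallow networks with activation $\mathrm{ReLU}^\alpha$, the natural function class is the Barron space $\mathcal B_\alpha$. We therefore ask: *for which boundary values in $\mathcal B_\alpha$ does the solution belong to $\mathcal B_\alpha$?*

Vaishampayan [8] solved the planar problem with boundary values $\mathrm{ReLU}^2(x)$ in closed form. His solution is not in $\mathcal B_2$, because a second derivative is unbounded. Vaishampayan and Wojtowytsch [9] showed that regularity fails for every integer power, but that the solution has approximations of logarithmically growing Barron norm. They found that the powers $0<\alpha<1$ behave better, and left the range $\alpha\in(1,\infty)\setminus\mathbb N$ open. For $\alpha=1$, Wojtowytsch [10] proved logarithmic upper bounds for general Barron data on half-spaces and planar rectangles, without lower bounds on the cost of approximation.

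Our main result, Theorem 1, settles the open range. It also replaces the counterexamples at integer powers by a necessary and sufficient condition. Its constants do not depend on the dimension. Three further results follow from the same constructions. Theorem 2 gives the exact leading constant of the logarithmic cost. Theorem 3 extends the result for non-integer powers to elliptic boundary value problems of any order. Theorem 4 treats networks of finite width.

## 2. Barron Spaces and Shallow Networks

Let $\sigma_\alpha(s)=\max\{s,0\}^\alpha$ for $\alpha>0$, and let $\sigma_0=1_{(0,\infty)}$. Put $S_N=\{(W,b)\in\mathbb R^N\times\mathbb R:|W|+|b|=1\}$. For $D\subseteq\mathbb R^N$ define

$$\|f\|_{\mathcal B_\alpha(D)}=\inf\Big\{\|\nu\|:\ f(X)=\int_{S_N}\sigma_\alpha(W\cdot X+b)\,d\nu\ \text{ on }D\Big\},$$

where $\|\nu\|$ is the total variation of the signed measure $\nu$. For $\alpha=0$ we require equality only almost everywhere.

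By homogeneity, a superposition with arbitrary parameters has norm at most $\int(|W|+|b|)^\alpha d|\nu|$, so this is the norm of [8, 9]. For $\alpha>0$, the infimum is attained by weak-$*$ compactness, and representations extend to $\overline D$ by continuity.

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb R^{d+1}_+=\{(x,y):x\in\mathbb R^d,\ y>0\}$. The open unit ball of $\mathbb R^d$ is $B$, and the open unit half-ball of $\mathbb R^{d+1}_+$ is $B^+$. We put $\hat w=w/|w|$, with $\hat w=e_1$ if $w=0$. **A constant with subscripts depends only on those subscripts, and in particular not on $d$.**

The facts in the first lemma are standard; compare [6] and [9, Section 2].

**Lemma 1.** *Let $\alpha\ge0$ and $k\in\mathbb N$.*

*(a) A function which is smooth on $\mathbb R^N$ lies in $\mathcal B_\alpha(D)$ for every bounded $D$.*

*(b) If $\Omega\subseteq B$ and $f\in\mathcal B_\alpha(\Omega)$, then $f=\int\sigma_\alpha(w\cdot x+b)\,d\lambda$ on $\Omega$, for a measure $\lambda$ on $\{|w|=1,\ |b|\le2\}$ with $\|\lambda\|\le C_\alpha\|f\|_{\mathcal B_\alpha(\Omega)}$.*

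*(c) If $f\in C^{k+1}(\mathbb R)$ and $\int(1+|s|)^k|f^{(k+1)}(s)|\,ds<\infty$, then $f\in\mathcal B_k(\mathbb R)$.*

*Proof.* Fix an integer $n>\alpha+1$. The convolution $\sigma_\alpha*\sigma_{n-\alpha-1}$ is a positive multiple of $\sigma_n$. So every $\varphi\in C_c^\infty(-2,2)$ equals $\sigma_\alpha*\psi$, where $\psi$ is a fixed multiple of $\sigma_{n-\alpha-1}*\varphi^{(n+1)}$. Hence

$$\varphi(s)=\int_{-2}^1\sigma_\alpha(s-t)\psi(t)\,dt\quad(|s|\le1),\qquad \int_{-2}^1|\psi|\le C_\alpha\|\varphi\|_{C^{n+1}}.\tag{1}$$

Let $\chi\in C_c^\infty(-\frac32,\frac32)$ equal $1$ on $[-1,1]$. For (a), rescale $D$ into the unit ball and cut the function off outside it. Then use Fourier inversion, and apply (1) to the profiles $\chi(s)e^{i|\xi|s}$.

For (b), consider a neuron with $(w,b)\in S_d$. If $|b|\le2|w|$, divide its parameters by $|w|$ and multiply its coefficient by $|w|^\alpha$. If $b<-2|w|$, it vanishes on $B$. If $b>2|w|$, it equals $\varphi(\hat w\cdot x)$ on $B$, where $\varphi(s)=\chi(s)(|w|s+b)^\alpha$. Here $|w|s+b\ge\frac16$ on the support of $\chi$, so (1) applies with a uniform bound.

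For (c), Taylor's formula gives a polynomial $p$ of degree at most $k$ such that

$$k!\,f(s)=p(s)+\int_0^\infty f^{(k+1)}(t)\sigma_k(s-t)\,dt-(-1)^k\int_{-\infty}^0f^{(k+1)}(t)\sigma_k(t-s)\,dt.$$

Finally, $p$ is a linear combination of the functions $(s+j)^k=\sigma_k(s+j)+(-1)^k\sigma_k(-s-j)$, $0\le j\le k$. □

As in [9], we pass from the half-plane to the half-space one neuron at a time. For a finite signed measure $\mu$ on $S_d$ and a continuous function $V$ on the closed half-plane, put

$$E_\mu V(x,y)=\int V(w\cdot x+b,\,|w|y)\,d\mu(w,b).$$

**Lemma 2.** *If $V$ is harmonic in $\mathbb R^2_+$, then $E_\mu V$ is harmonic in $\mathbb R^{d+1}_+$. For $\alpha>0$ and any $V\in\mathcal B_\alpha(\mathbb R^2_+)$,*

$$\|E_\mu V\|_{\mathcal B_\alpha(\mathbb R^{d+1}_+)}\le\|\mu\|\,\|V\|_{\mathcal B_\alpha(\mathbb R^2_+)}.$$

*The same inequality holds between $B^+$ and the unit half-disc, both for Barron norms and for supremum norms.*

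*Proof.* If $V$ is harmonic, so is each integrand, and the mean value property passes to the integral. A neuron $\sigma_\alpha(ps+qy+r)$ becomes a neuron with weight $(pw,q|w|)$ and bias $pb+r$, and

$$|w|\,|(p,q)|+|pb+r|\le|(p,q)|+|r|.$$

Finally, $(x,y)\mapsto(w\cdot x+b,|w|y)$ maps $B^+$ into the closed unit half-disc. □

## 3. Laplace's Equation with Barron Boundary Values

Let $\alpha>0$ and $g=\int_{S_d}\sigma_\alpha(w\cdot x+b)\,d\mu\in\mathcal B_\alpha(\mathbb R^d)$. We study solutions, continuous up to the boundary, of

$$\begin{cases}-\Delta u=0&\text{in }\mathbb R^{d+1}_+,\\ u(\cdot,0)=g&\text{on }\mathbb R^d.\end{cases}\tag{2}$$

Write $z=s+iy$ with $\arg z\in[0,\pi]$, and define

$$F_\alpha(z)=(1+i\cot\pi\alpha)z^\alpha\quad(\alpha\notin\mathbb N),\qquad F_k(z)=z^k\Big(1+\frac i\pi\log z\Big)\quad(k\in\mathbb N).$$

Then $u_\alpha=\operatorname{Re}F_\alpha$ is harmonic with boundary values $\sigma_\alpha$; compare [9, Theorem 3.1]. The function $u_2$ is the solution found in [8]. By Lemma 2, $u_\mu:=E_\mu u_\alpha$ solves (2).

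By Schwarz reflection, any other solution differs from $u_\mu$ by a function harmonic on all of $\mathbb R^{d+1}$. By Lemma 1(a), Barron regularity on bounded sets therefore depends only on $g$.

For integer $\alpha$, let $h$ be the distributional limit of $\partial_yu(\cdot,y)$ as $y\downarrow0$. Its existence is shown in (7) below. For a bounded open set $\Omega\subset\mathbb R^d$ and $T>0$, the *tent* over $\Omega$ is

$$\Omega_T=\{(x,y):0<Ty<\operatorname{dist}(x,\mathbb R^d\setminus\Omega)\}.$$

Every bounded subset of the half-space lies in a tent.

**Theorem 1.** *Let $d\ge1$, $\alpha>0$ and $g\in\mathcal B_\alpha(\mathbb R^d)$.*

*(a) If $\alpha\notin\mathbb N$, then (2) has a solution with*

$$\|u\|_{\mathcal B_\alpha(\mathbb R^{d+1}_+)}\le\frac{2^{\alpha+1}}{|\sin\pi\alpha|}\,\|g\|_{\mathcal B_\alpha(\mathbb R^d)}.$$

*If moreover $\alpha>1$ and $g=\sigma_\alpha(x_1)$, then every solution has norm at least $2^{\lfloor\alpha\rfloor}/|\sin\pi\alpha|$.*

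*(b) If $\alpha=k\in\mathbb N$, then for every solution $u$, every bounded open $\Omega$ and every $T>0$,*

$$u\in\mathcal B_k(\Omega_T)\iff h\in\mathcal B_{k-1}(\Omega).$$

*If $\Omega\subseteq B$ and $u=u_\mu$, then*

$$\frac1k\|h\|_{\mathcal B_{k-1}(\Omega)}\le\|u\|_{\mathcal B_k(\Omega_T)}\le C_{k,T}\big(\|\mu\|+\|h\|_{\mathcal B_{k-1}(\Omega)}\big).\tag{3}$$

One can always choose $\mu$ with $\|\mu\|=\|g\|_{\mathcal B_\alpha(\mathbb R^d)}$. We prove the two parts in turn.

### 3.1. Non-Integer Powers

The Poisson integral of $\sigma_\alpha$ diverges for $\alpha\ge1$. We make the kernel decay faster by inserting a holomorphic factor. A similar device appears in the construction of Stein's extension operator [7, Chapter VI].

*Proof of Theorem 1(a).* Let $G(\zeta)=\big(2/(1-i\zeta)\big)^\alpha$, with the principal branch. For $y>0$, the function $\zeta\mapsto(s+\zeta y)^\alpha G(\zeta)$ is bounded and holomorphic in the upper half-plane, and continuous up to the real axis. Since $G(i)=1$, Poisson's formula at $\zeta=i$ gives

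$$(s+iy)^\alpha=\int_{\mathbb R}\big[\sigma_\alpha(s+ty)+e^{i\pi\alpha}\sigma_\alpha(-s-ty)\big]\frac{G(t)}{\pi(1+t^2)}\,dt.\tag{4}$$

Both neurons have norm at most $(1+t^2)^{\alpha/2}$, and $|G(t)|=2^\alpha(1+t^2)^{-\alpha/2}$. Thus (4) is a representation with complex coefficients and total cost $2^{\alpha+1}$.

Multiply (4) by $c=1+i\cot\pi\alpha$ and take real parts. Since $|c|=1/|\sin\pi\alpha|$, we get $\|u_\alpha\|_{\mathcal B_\alpha(\mathbb R^2_+)}\le2^{\alpha+1}/|\sin\pi\alpha|$. Lemma 2 now gives the upper bound.

For the lower bound, put $L_m=(\partial_s-i\partial_y)^m$ and $(\alpha)_m=\alpha(\alpha-1)\cdots(\alpha-m+1)$. For holomorphic $F$ and integers $1\le m\le\alpha$,

$$L_m\operatorname{Re}F=2^{m-1}F^{(m)},\qquad L_m\sigma_\alpha(ps+qy+r)=(\alpha)_m(p-iq)^m\sigma_{\alpha-m}(ps+qy+r).\tag{5}$$

Take $m=\lfloor\alpha\rfloor$, and let $u\in\mathcal B_\alpha(\mathbb R^{d+1}_+)$ solve (2) with $g=\sigma_\alpha(x_1)$. The odd reflection of $u-u_\alpha(x_1,y)$ is an entire harmonic function with growth of order at most $\alpha$. It is therefore a polynomial of degree at most $m$.

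Represent $u(se_1,y)$ by a measure $\nu$ on $S_2$ with $\|\nu\|\le\|u\|_{\mathcal B_\alpha}$. By (5),

$$2^{m-1}c\,z^{\alpha-m}+\text{const}=\int(p-iq)^m\sigma_{\alpha-m}(ps+qy+r)\,d\nu.$$

Set $z=\pm R+i$, divide by $R^{\alpha-m}$ and let $R\to\infty$. Dominated convergence gives $2^{m-1}|c|\le|\nu|(\{\pm p>0\})$. Adding the two inequalities yields $2^m|c|\le\|\nu\|$. □

### 3.2. Integer Powers

Fix $k\in\mathbb N$ and put $\ell(s)=s^k\log|s|$, with $\ell(0)=0$. On the real axis, $F_k=\sigma_k+i\ell/\pi$. Call a real function $K\in C_c^\infty(\mathbb R)$ *admissible* if

$$\int t^jK(t)\,dt=\operatorname{Im}(i^j)\qquad(0\le j\le k).$$

Equivalently, $\int(s+ty)^kK(t)\,dt=\operatorname{Im}(s+iy)^k$.

Monomials are linearly independent on every interval, so admissible kernels exist with support in any $(-T,T)$. The odd part of an admissible kernel is admissible.

**Lemma 3.** *If $K$ is admissible, then*

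$$u_k(s,y)=R_K(s,y)-\frac1\pi\int\ell(s+ty)K(t)\,dt\qquad\text{with }R_K\in\mathcal B_k(\mathbb R^2_+).\tag{6}$$

*Proof.* Define $R_K$ by (6). For $\rho>0$,

$$\rho^{-k}u_k(\rho z)=u_k(z)-\frac{\log\rho}\pi\operatorname{Im}z^k,\qquad\rho^{-k}\ell(\rho s)=\ell(s)+s^k\log\rho.$$

By admissibility the terms containing $\log\rho$ cancel, so $R_K$ is positively homogeneous of degree $k$.

The function $f=R_K(\cdot,1)$ is smooth. We have $F_k^{(k+1)}(z)=ik!/(\pi z)$, and $\ell^{(k+1)}(s)=k!/s$ for $s\ne0$. Hence, for large $|s|$,

$$\frac\pi{k!}f^{(k+1)}(s)=\int\frac{K(t)}{s+t}\,dt-\operatorname{Im}\frac1{s+i}=\sum_{j\ge0}\frac{(-1)^j}{s^{j+1}}\Big(\int t^jK\,dt-\operatorname{Im}(i^j)\Big)=O(|s|^{-k-2}).$$

By Lemma 1(c), $f(s)=\int_{S_1}\sigma_k(ps+q)\,d\nu$ for a finite measure $\nu$. As in [9, Lemma 2.13], homogeneity gives $R_K(s,y)=y^kf(s/y)=\int\sigma_k(ps+qy)\,d\nu$. □

After applying $E_\mu$, the integral in (6) becomes an average of a solution of the wave equation. This allows us to use finite speed of propagation, in the spirit of Cheeger, Gromov and Taylor [3].

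*Proof of Theorem 1(b).* By dilation, Schwarz reflection and Lemma 1(a), it suffices to show that $h$ exists for $u=u_\mu$ and to prove (3).

*Step 1: the normal derivative.* The Cauchy–Riemann equations give, in the sense of distributions,

$$\partial_yu_\mu=-\operatorname{div}_x\int\hat w\,\operatorname{Im}F_k(w\cdot x+b+i|w|y)\,d\mu.$$

The vector field is continuous up to $y=0$. So $h$ exists, and

$$h=-\frac1\pi\operatorname{div}_x\int\hat w\,\ell(w\cdot x+b)\,d\mu.\tag{7}$$

Averaging in $y$ shows that $h$ is also the distributional limit of $(u(\cdot,y)-g)/y$.

*Step 2: the left inequality.* Suppose that $u=\int_{S_{d+1}}\sigma_k(w\cdot x+qy+b)\,d\nu$ on $\Omega_T$. The difference quotients of the neurons are uniformly bounded on bounded sets. For $k\ge2$, dominated convergence gives

$$h=k\int q\,\sigma_{k-1}(w\cdot x+b)\,d\nu\quad\text{on }\Omega.$$

For $k=1$, Fubini's theorem shows that the parameters with $(w,b)\ne0$ and $w\cdot x+b=0$ form a $|\nu|$-null set for almost every $x$. The same formula then holds almost everywhere, except that a neuron with $(w,b)=0$ contributes the constant $\sigma_1(q)$. In both cases $\|h\|_{\mathcal B_{k-1}(\Omega)}\le k\|\nu\|$.

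*Step 3: the right inequality.* Suppose that $h\in\mathcal B_{k-1}(\Omega)$, and represent it by a measure $\lambda$ as in Lemma 1(b). For $(x,\tau)\in\mathbb R^{d+1}$ define the continuous functions

$$\begin{aligned}Z(x,\tau)&=-\frac1{2\pi}\int\big[\ell(w\cdot x+b+|w|\tau)-\ell(w\cdot x+b-|w|\tau)\big]\,d\mu,\\ \widetilde Z(x,\tau)&=\frac1{2k}\int\big[\sigma_k(w\cdot x+b+\tau)-\sigma_k(w\cdot x+b-\tau)\big]\,d\lambda.\end{aligned}$$

Each term in the integrands is a function of $\hat w\cdot x\pm\tau$, so $\partial_\tau$ acts on it as $\pm\hat w\cdot\nabla_x$. Convolve in $x$ with a mollifier $\rho$ supported in the ball of radius $\eta$. All derivatives can then be moved onto $\rho$. Thus $Z*\rho$ and $\widetilde Z*\rho$ are smooth solutions of $\partial_\tau^2Y=\Delta_xY$.

Both vanish at $\tau=0$. By (7), their initial velocities are $h*\rho$ and $\big(\int\sigma_{k-1}(w\cdot x+b)\,d\lambda\big)*\rho$. These agree at points of distance greater than $\eta$ from $\mathbb R^d\setminus\Omega$. Finite speed of propagation [4, Section 2.4.3], followed by $\eta\to0$, gives

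$$Z(x,\tau)=\widetilde Z(x,\tau)\qquad\text{whenever }|\tau|<\operatorname{dist}(x,\mathbb R^d\setminus\Omega).$$

Choose an odd admissible $K$ supported in $(-T,T)$, and apply $E_\mu$ to (6). On $\Omega_T$ we obtain

$$u_\mu=E_\mu R_K+\int K(t)Z(x,ty)\,dt=E_\mu R_K+\int K(t)\widetilde Z(x,ty)\,dt.$$

By Lemmas 2 and 3, the first term has norm at most $C_{k,T}\|\mu\|$. The last integral is a superposition of $\sigma_k$-neurons with weights $(w,\pm t)$, where $|w|=1$, and biases $|b|\le2$. Its norm is at most $(3+T)^k\|K\|_{L^1}\|\lambda\|$. This proves (3). □

### 3.3. Non-Barron Solutions

For $g=\sigma_k$ on the line, (7) gives $h=-\ell'/\pi$. Its derivative of order $k-1$ is unbounded, so we recover the counterexamples of [8, 9].

More generally, the planar criterion has a classical form. Let $\mathcal H$ be the Hilbert transform, and let $H^1_{\mathrm{Hardy}}=\{f\in L^1(\mathbb R):\mathcal Hf\in L^1(\mathbb R)\}$ be the real Hardy space.

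**Corollary 1.** *Let $d=1$, and let $g\in\mathcal B_k(\mathbb R)$ have compact support. The solutions of (2) lie in $\mathcal B_k$ on all bounded subsets of $\mathbb R^2_+$ if and only if $g^{(k+1)}\in H^1_{\mathrm{Hardy}}$.*

*Proof.* On a bounded interval, $f\in\mathcal B_j$ if and only if $f^{(j+1)}$ is a finite measure. This follows by differentiating the neurons in one direction and from Taylor's formula in the other. In particular, $\nu=g^{(k+1)}$ is a finite measure.

The Poisson integral of $g$ has $h=-\mathcal Hg'$. Outside the support of $g$, this equals $\frac1\pi\int g(t)(x-t)^{-2}dt$. So $h^{(k)}=-\mathcal H\nu$ is integrable near infinity. By Theorem 1(b), the solutions are Barron on bounded sets exactly when $\mathcal H\nu$ is a finite measure.

In that case $\nu+i\mathcal H\nu$ is a finite measure whose Fourier transform vanishes on a half-line. By the F. and M. Riesz theorem [5, Chapter II], such a measure is absolutely continuous. Hence $\nu,\mathcal H\nu\in L^1$. The converse is immediate. □

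For example, let $g$ be a $k$-fold primitive of the Cantor function, cut off smoothly away from $[0,1]$. Then $g\in\mathcal B_k(\mathbb R)$, and its Poisson integral has Hölder continuous derivatives of order $k$ up to the boundary. It is still not Barron, because $g^{(k+1)}$ has a singular part. Unbounded derivatives are therefore not the only obstruction.

We next measure the cost of approximating a solution. Put

$$M(u,\varepsilon)=\inf\Big\{\|v\|_{\mathcal B_k(B^+)}:\ \sup_{B^+}|u-v|\le\varepsilon\Big\}.$$

**Theorem 2.** *Let $\alpha=k\in\mathbb N$, $d\ge1$ and $0<\varepsilon<1$. If $\|\mu\|\le1$, then for every $\eta>0$,*

$$M(u_\mu,\varepsilon)\le\Big(\frac{2^k}{\pi k}+\eta\Big)\log\frac1\varepsilon+C_{k,\eta},$$

*and the approximation can be chosen to equal $g$ on $B\times\{0\}$. Conversely, every solution $u$ with $g=\sigma_k(x_1)$ satisfies*

$$M(u,\varepsilon)\ge\frac{2^k}{\pi k}\log\frac1\varepsilon-C_{k,u}.$$

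For the solution in [8], this gives $M(u_2,\varepsilon)\sim\frac2\pi\log\frac1\varepsilon$.

*Proof. Step 1: choice of the kernel.* For a real homogeneous polynomial $p(s,y)$ of degree $k$, let

$$\mathcal N(p)=\inf\Big\{\int(1+t^2)^{k/2}|K|\,dt:\ K\in C_c^\infty(\mathbb R),\ \int(s+ty)^kK\,dt=p\Big\}.$$

This is a finite seminorm on a finite-dimensional space, so it is continuous. Approximate point masses show that $\mathcal N\big((s\cos\theta+y\sin\theta)^k\big)\le1$ when $\cos\theta\ne0$. By continuity, this holds for all $\theta$.

With $\theta_j=(2j+1)\pi/(2k)$, we have

$$\operatorname{Im}(s+iy)^k=\frac{2^{k-1}}k\sum_{j=0}^{k-1}(-1)^j(s\cos\theta_j+y\sin\theta_j)^k.$$

To see this, expand $\cos^k(\theta-\theta_j)$ in exponentials; only the frequencies $\pm k$ survive the alternating sum. Consequently there is an admissible $K$ with $\int(1+t^2)^{k/2}|K|\,dt\le2^{k-1}+\eta$. Choose $A>1$ with $\operatorname{supp}K\subset[1-A,A-1]$.

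*Step 2: the upper bound.* Fix a smooth function $\varphi$ which equals $\ell$ outside $(-1,1)$. For $0<\delta\le1$ let

$$\ell_\delta(s)=\delta^k\varphi(s/\delta)+s^k\log\delta.$$

Then $\ell_\delta-\ell=\delta^k(\varphi-\ell)(\cdot/\delta)$. This difference vanishes for $|s|\ge\delta$ and is bounded by $C_k\delta^k$.

The derivative $\ell_\delta^{(k+1)}(r)$ equals $k!/r$ for $|r|\ge\delta$ and is bounded by $C_k/\delta$ elsewhere. Hence

$$\frac1{k!}\int_{-A}^A(1+|r|)^k|\ell_\delta^{(k+1)}(r)|\,dr\le2\log\frac1\delta+C_{k,\eta}.$$

On $[-A,A]$, the function $\ell_\delta$ is the sum of $\frac1{k!}\int_{-A}^A\ell_\delta^{(k+1)}(r)\sigma_k(\cdot-r)\,dr$ and its Taylor polynomial at $-A$. That polynomial does not depend on $\delta$.

Define $V_\delta$ by replacing $\ell$ with $\ell_\delta$ on the right side of (6). The neuron $\sigma_k(s+ty-r)$ has norm at most $(1+t^2)^{k/2}(1+|r|)^k$. On the unit half-disc we therefore have

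$$\|V_\delta\|_{\mathcal B_k}\le\frac{2^k+2\eta}\pi\log\frac1\delta+C_{k,\eta},\qquad|V_\delta-u_k|\le C'_{k,\eta}\delta^k,$$

where we may assume $C'_{k,\eta}\ge1$. Since $\int K=0$, we also have $V_\delta(\cdot,0)=\sigma_k$. Take $\delta^k=\varepsilon/C'_{k,\eta}$ and $v=E_\mu V_\delta$, and apply Lemma 2.

*Step 3: the lower bound.* Let $v\in\mathcal B_k(B^+)$ satisfy $|u-v|\le\varepsilon$, and restrict both functions to the plane $\{(se_1,y)\}$. The restriction of $u$ is $u_k$ plus a function smooth on $\mathbb R^2$. By Lemma 1(a), subtracting that function from $v$ changes its norm by at most $C_{k,u}$. So we may assume that $d=1$ and $u=u_k$. We may also assume that $\delta:=\varepsilon^{1/k}\le\frac18$.

Let $\nu$ represent $v$. Let $\rho_\delta$ be a fixed nonnegative radial mollifier, scaled to radius $\delta$, and put

$$J(s)=L_k(v*\rho_\delta)(s,2\delta)\qquad(|s|\le\tfrac12).$$

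By (5), $J$ is the integral against $\nu$ of $k!(p-iq)^k$ times a mollification of $\sigma_0(ps+qy+r)$. Each such mollification is monotone in $s$ and takes values in $[0,1]$. Thus the total variation of $J$ is at most $k!\|\nu\|$.

On the other hand, $u_k*\rho_\delta=u_k$ for $y>\delta$, by the mean value property. Also $|L_k((v-u_k)*\rho_\delta)|\le C_k\varepsilon\delta^{-k}=C_k$ on the segment. By (5),

$$\Big|J(s)-\frac{2^{k-1}k!\,i}\pi\log(s+2i\delta)\Big|\le C_k.$$

Comparing the values of $J$ at $-\frac12$, $0$ and $\frac12$ shows that its total variation is at least $\frac{2^kk!}\pi\log\frac1\delta-C_k$. Since $\log\frac1\delta=\frac1k\log\frac1\varepsilon$, the claim follows. □

### 3.4. Other Elliptic Problems

Formula (4) can be combined with the contour integrals of Agmon, Douglis and Nirenberg [1]. In this subsection, functions and measures may be complex.

Let $A(\xi,\tau)$ be a homogeneous polynomial of degree $2m$ on $\mathbb R^d\times\mathbb R$ with no real zero except the origin. Suppose that for each unit vector $w$, the polynomial $A(w,\cdot)$ has $m$ roots in the upper half-plane, counted with multiplicity. Let $A^+(w,\cdot)$ be the monic polynomial with these roots.

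Let $Q_1,\dots,Q_m$ be homogeneous polynomials of degrees $m_1,\dots,m_m$. We assume the *complementing condition*: for each unit vector $w$, the polynomials $Q_j(w,\cdot)$ are linearly independent modulo $A^+(w,\cdot)$.

**Theorem 3.** *Let $\alpha>\max_jm_j$ be a non-integer, and let $g_j\in\mathcal B_{\alpha-m_j}(B)$. There is a function $u$ with $A(\nabla)u=0$ in $\mathbb R^{d+1}_+$, with $Q_j(\nabla)u=g_j$ on $B\times\{0\}$ for all $j$, and with*

$$\|u\|_{\mathcal B_\alpha(\mathbb R^{d+1}_+)}\le C\sum_j\|g_j\|_{\mathcal B_{\alpha-m_j}(B)}.$$

*The constant depends only on $\alpha$ and the operators. It is independent of $d$ if $A$ and the $Q_j$ are fixed polynomials in $|\xi|^2$ and $\tau$.*

The last case includes the Neumann problem and the clamped plate problem for $\Delta^2$.

*Proof.* By compactness, one circle $\Gamma$ in the open upper half-plane encloses the roots of $A^+(w,\cdot)$ for all unit $w$. The pairing $(N,Q)\mapsto\frac1{2\pi i}\oint_\Gamma NQ/A^+\,d\tau$ is nondegenerate on polynomials modulo $A^+$. Let $N_j(w,\cdot)$, of degree less than $m$, be the basis dual to the $Q_j(w,\cdot)$. It depends continuously on $w$. Define

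$$U_{j,w,b}(x,y)=\frac1{2\pi i\,(\alpha)_{m_j}}\oint_\Gamma\frac{N_j(w,\tau)}{A^+(w,\tau)}(w\cdot x+b+\tau y)^\alpha\,d\tau.$$

A homogeneous operator $Q(\nabla)$ of degree $n$ turns the last factor into $(\alpha)_nQ(w,\tau)(w\cdot x+b+\tau y)^{\alpha-n}$. Since $A^+$ divides $A$, Cauchy's theorem gives $A(\nabla)U_{j,w,b}=0$. By duality, $Q_l(\nabla)U_{j,w,b}=\delta_{jl}(w\cdot x+b)^{\alpha-m_j}$ at $y=0$.

With our branch of the power, for real $s$ and non-integer $\beta>0$,

$$s^\beta-e^{i\pi\beta}(-s)^\beta=(1-e^{2\pi i\beta})\sigma_\beta(s).$$

Represent $g_j$ by $\lambda_j$ as in Lemma 1(b). Then

$$u=\frac1{1-e^{2\pi i\alpha}}\sum_j\int\big(U_{j,w,b}-e^{i\pi(\alpha-m_j)}U_{j,-w,-b}\big)\,d\lambda_j$$

solves the problem. Substituting $(w\cdot x+b+y\operatorname{Re}\tau,\ y\operatorname{Im}\tau)$ for $(s,y)$ in (4) shows that $(w\cdot x+b+\tau y)^\alpha$ has norm at most $2^{\alpha+1}(3+|\tau|)^\alpha$. So $C$ depends only on $\alpha$, the $m_j$, the circle $\Gamma$ and the maximum of $|N_j/A^+|$. In the last case of the theorem, none of these depends on $d$. □

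## 4. Physics Informed Neural Networks

A Physics Informed Neural Network (PINN) for (2) minimizes a loss of the form

$$\|\Delta v\|^2_{L^2(P)}+\beta\|v(\cdot,0)-g\|^2_{L^2(P_0)}.$$

Here $P$ and $P_0$ are the distributions of the interior and boundary points. Sampling $n$ neurons from a function of Barron norm of order $\log n$ gives a bound of order $(\log n)^2/n$ for the squared error. The logarithm in the norm is unavoidable by Theorem 2, but it can be removed from the error.

**Theorem 4.** *Let $\alpha=k\in\mathbb N$. Let $P_0$ be a probability measure on $B$, and let $P$ be an absolutely continuous probability measure on $B^+$ with $\kappa=\int y^{-1/2}dP<\infty$. For every $n\ge2k+5$ there is a $\sigma_k$-network $v$ with at most $n$ neurons such that*

$$\sum_{j=0}^k\|D^j(v-u_\mu)\|^2_{L^2(P)}+\|v(\cdot,0)-g\|^2_{L^2(P_0)}\le\frac{C_k\,\kappa\,\|\mu\|^2}n.$$

*If $k\ge2$, the term $\|\Delta v\|^2_{L^2(P)}$ may be added on the left.*

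Tensors carry the Euclidean norm. For the uniform distribution on $B^+$, the density of $y$ is $O(\sqrt d)$, so $\kappa=O(d^{1/4})$.

*Proof.* We apply Maurey's sampling argument [2, Lemma 1] to small groups of neurons. Choose distinct $b_0,\dots,b_k\in[1,2]$ and coefficients $a_j$ with $s^k=\sum_ja_j(s-b_j)^k$. Then

$$\psi(s)=s^k-\sum_ja_j\big(\sigma_k(s-b_j)+(-1)^k\sigma_k(-s-b_j)\big)$$

is a network with $2k+4$ neurons. It equals $s^k$ on $[-1,1]$ and vanishes outside $[-2,2]$. Splitting the following integral at $r=|s|$ gives constants $c_\pm$ such that

$$\int_0^2r^{k-1}\psi(s/r)\,dr=-\ell(s)+c_+\sigma_k(s)+c_-\sigma_k(-s)\qquad(|s|\le2).$$

Normalize $\|\mu\|=1$, take an admissible $K$ supported in $(-1,1)$, and put $\xi=w\cdot x+b+t|w|y$. By (6), on $\overline{B^+}$,

$$u_\mu=f+\frac1\pi\iint\!\int_0^2r^{k-1}\psi(\xi/r)\,dr\,K(t)\,dt\,d\mu,\qquad\|f\|_{\mathcal B_k}\le C_k.$$

Independently draw $(w,b)$ from $|\mu|$, $t$ uniformly from $(-1,1)$, and $r$ with density proportional to $r^{-1/2}$ on $(0,2)$. The triple integral term is then $\mathbb E\Phi$, where $\Phi=a\,r^{k-1/2}\psi(\xi/r)$ and the random coefficient satisfies $|a|\le C_k$.

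For $j<k$ we have $|D^j\Phi|\le C_k$. For $j=k$ we have $|D^k\Phi|\le C_k|w|\,r^{-1/2}1_{\{|\xi|\le2r\}}$. For $w\neq0$, integrating first in $r$ and then in $t$ gives

$$\mathbb E_{t,r}|D^k\Phi|^2\le C_k|w|^2\int_{-1}^1|\xi|^{-1/2}dt\le C_k|w|^{3/2}y^{-1/2}.$$

For $w=0$ the derivative vanishes. These bounds justify differentiation under the expectation, classically up to order $k-1$ and weakly at order $k$. If $k\ge2$, then $|\Delta\Phi|=|D^2\Phi|$, because $\Phi$ is a ridge function.

Likewise, $f=\mathbb E\Psi$ for a single random neuron $\Psi$ whose derivatives up to order $k$ are bounded by $C_k$ on $\overline{B^+}$. Thus $\Phi+\Psi$ has at most $2k+5$ neurons and mean $u_\mu$. Its second moment is at most $C_k\kappa$ in the Hilbert seminorm of the statement, with the Laplacian included if $k\ge2$.

The average of $\lfloor n/(2k+5)\rfloor$ independent copies therefore has expected squared error at most $C_k\kappa/n$. Some realization attains this bound. □

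## 5. Conclusion

On the half-space, Barron spaces of non-integer order satisfy Schauder-type estimates, with constants independent of the dimension for Laplace's equation. At an integer order $k$, the solution is Barron over a bounded open piece of the boundary exactly when its normal derivative there is Barron of order $k-1$. In the worst case, accuracy $\varepsilon$ requires a norm of asymptotically $\frac{2^k}{\pi k}\log\frac1\varepsilon$. Even so, for $k\ge2$, networks of width $n$ can reach a PINN loss of order $1/n$.

Our criterion for integer powers concerns bounded sets, and does not address the conditions at infinity needed for membership in $\mathcal B_k(\mathbb R^{d+1}_+)$. We have not treated curved boundaries, or whether training finds the networks constructed here.
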